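\documentclass[preprint,amsmath,amssymb]{revtex4}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\He}{\operatorname{He}}
\newcommand\re[1]{(\ref{#1})}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Additive information measures of arbitrary order: general form,
concavity and the threshold of uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
V\'an showed that an additive and isotropic information measure
depending on a probability density and its gradient is a combination
of the Boltzmann-Gibbs-Shannon and Fisher measures. We solve the same
functional equation, imposed pointwise and in all dimensions, for any
finite number of derivatives, with measurability in place of
differentiability. We then treat entropy densities that are concave in
the distribution and its derivatives. Every such measure is the sum of
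three explicit terms and a remainder governed by a convex nondecreasing
function $\varphi$ of one variable. We determine the smallest and the
largest remainder for each $\varphi$. They coincide if and only if
$\liminf_{\lambda\to\infty}\varphi(\lambda)/\lambda^2=0$, and then the
measure is given by a closed formula. Concave measures exist in every
even order and in no odd order greater than one.
\end{abstract}

\maketitle

\section{Introduction}

The maximum entropy principle of Jaynes \cite{Jay57} rests on
Shannon's theorem that a few natural requirements determine the
measure of information \cite{Sha48}. If the requirements are relaxed,
other measures appear, as in the work of R\'enyi \cite{Ren61}. One has
to know all of them to see which predictions depend on the choice.

V\'an \cite{Van06} allowed the information $s$ at a point to depend on
the derivatives of the probability density $f$. He proved that a
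continuously differentiable, isotropic $s(f,Df)$ that is additive for
independent distributions has the form
\begin{equation}
s=-\kappa\ln f-\kappa_1\frac{|Df|^2}{f^2}.
\label{van}
\end{equation}
For second derivatives he proposed a seven parameter formula in three
dimensions and left its concavity open. He concluded that the number of
higher order terms depends on the dimension.

Related characterizations also limit the number of derivatives.
Parwani \cite{Par05} obtains the Fisher measure from axioms that
include such a limitation. Dimitrov \cite{Dim07} admits a monotone
function of an integral, and keeps to first order because of V\'an's
conclusion. The particular higher order functionals
$\int (f^{(p)})^2/f$ on the line were studied by Lions and Toscani
\cite{LioTos95} and by Bobkov \cite{Bob24}. To our knowledge the
additive measures have not been classified beyond first order.

In this paper the order is any finite number. As in \cite{Van06},
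additivity is required pointwise, and we impose it in all dimensions.
In the next section we find all solutions under a measurability
assumption (Theorem \ref{T1}). This contains \re{van}, and shows that
from third order on additivity leaves very much freedom. In the third
section we add the requirement that the entropy density $fs$ be
concave in $f$ and its derivatives. We prove that then, whatever the
order,
\begin{equation}
-s=\kappa\ln f+c\,\frac{\Delta f}{f}
 +\gamma\left[\left(\frac{\Delta f}{f}\right)^2-\frac{\Delta^2f}{f}\right]
 +\Psi ,\qquad \kappa,\gamma\geq0,
\label{main}
\end{equation}
where $\Psi$ lies between two attainable bounds determined by one
convex nondecreasing function $\varphi$ (Theorem \ref{T2}). The lower
bound is $\Tr\varphi(-D^2\ln f)$. In the fourth section we find
exactly when the bounds coincide and which orders occur (Theorem
\ref{T3}). The fifth section treats equilibrium distributions.

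\section{Weakly nonlocal information measures: arbitrary order}

Fix $k\geq1$. The {\em jet} of a density on $\R^n$ at a point is
$(f,Df,\dots,D^kf)$. Every jet with $f>0$ occurs, because the
normalization can be restored away from the point. We use the variables
\[
u=\ln f,\qquad C_j=D^j\ln f,\qquad
P(y)=\sum_{j=1}^k\frac{1}{j!}\,C_j(y,\dots,y),
\]
and write $v=C_1$, $H=C_2$. For a product of densities in separate
variables the values of $u$ add, and the polynomial is
$(P\oplus P')(y,y')=P(y)+P'(y')$.

An {\em information measure of order at most $k$} is a sequence of real
functions $s_n(u,P)$, $n\geq1$, defined on all jets with $f>0$, with
the following properties.
\begin{enumerate}
\item {\em Isotropy.} $s_n(u,P\circ O)=s_n(u,P)$ for every orthogonal
matrix $O$.
\item {\em Additivity.} For all $n,n'\geq1$,
\[
s_{n+n'}(u+u',P\oplus P')=s_n(u,P)+s_{n'}(u',P').
\]
\item {\em Measurability.} The function $u\mapsto s_1(u,0)$ and, for
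each $\lambda$, the function $v\mapsto s_1(0,vy+\lambda y^2/2)$ are
Lebesgue measurable. For $k=1$ only $\lambda=0$ is meant.
\end{enumerate}
We often omit the subscript $n$. The {\em exact order} is the least $r$
such that all $s_n$ depend only on $f,\dots,D^rf$.

We first separate $u$. Computing $s_{n+1}(u,P\oplus0)$ in two ways gives
\[
s_n(u,P)=s_n(0,P)+\ell(u),\qquad \ell(u)=s_1(u,0)-s_1(0,0).
\]
Additivity now implies $\ell(u+u')=\ell(u)+\ell(u')$. Measurable
solutions of this Cauchy equation are linear, so
\begin{equation}
-s_n=\kappa\ln f+\Phi_n(P),
\label{sep}
\end{equation}
where $\Phi$ is additive and isotropic.

Next let $P$ have degree at most two. Put
$h_\lambda(t)=\Phi_1(\sqrt t\,y+\lambda y^2/2)$ for $t\geq0$. In the
plane with $H=\lambda I$ we can rotate $v$ onto an axis, whence
\[
h_\lambda(t)+h_\lambda(t')=h_\lambda(t+t')+h_\lambda(0).
\]
By measurability $h_\lambda(t)=a(\lambda)+b(\lambda)t$. In an eigenbasis
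of $H$ the polynomial $P$ is a direct sum of one dimensional ones.
Therefore
\begin{equation}
\Phi(P)=\Tr a(H)+v\cdot b(H)v\qquad(\deg P\leq2),
\label{quad}
\end{equation}
where functions of a symmetric matrix are defined through its
eigenvalues.

For general $P$, say that an orthogonal projection $\pi$ {\em splits}
$P$ if $P(y)=P(\pi y)+P(y-\pi y)$. This holds if and only if $\pi$
commutes with all the matrices $D^2P(y)$, that is,
\begin{equation}
C_j(\pi y,z,\dots)=C_j(y,\pi z,\dots)\qquad(j\geq2).
\label{slot}
\end{equation}
Call $P$ {\em prime} if $\deg P\geq3$ and only $0$ and $I$ split it. The
following argument adapts Harrison's theory of the center of a form
\cite{Har75}; see \cite{FanAta25} for inhomogeneous polynomials.

Let $K$ be the space of vectors $y$ with $C_j(y,\cdot,\dots,\cdot)=0$ for
all $j\geq3$, and let $E_0$ be its largest $H$-invariant subspace. The
projection onto $E_0$ splits $P$, and $P$ has degree at most two on
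$E_0$. By \re{slot} every splitting projection preserves $K$ and
commutes with $H$, so it preserves $E_0$ and $E_0^\perp$. If $\pi$ and
$\pi'$ both split $P$, then for $j\geq3$
\[
C_j(\pi\pi'y,z,w,\dots)=C_j(y,\pi z,\pi'w,\dots)=C_j(\pi'\pi y,z,w,\dots).
\]
Thus the range of $\pi\pi'-\pi'\pi$ lies in $K$. Being $H$-invariant, it
lies in $E_0$. The commutator also preserves $E_0^\perp$, so it vanishes
there.

Consequently the splitting projections with range in $E_0^\perp$ form a
finite Boolean algebra. The ranges $E_1,\dots,E_q$ of its atoms give a
canonical orthogonal decomposition of $E_0^\perp$. The restriction $P_i$
of $P$ to $E_i$, $i\geq1$, has no nontrivial splitting. It has degree at
least three, since otherwise $E_i\subset E_0$, and so it is prime.

For $P\oplus P'$ the two coordinate projections are splitting. Hence its
space $E_0$ is the direct sum of those of $P$ and $P'$, and its prime
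parts are those of $P$ together with those of $P'$. So any assignment of
values to the primes that is invariant under isometries is compatible
with additivity. The expression \re{quad} is clearly additive and
isotropic. We have proved both directions of the following theorem.

\begin{theorem}\label{T1}
The information measures of order at most $k$ are exactly the functions
\[
s=-\kappa\ln f-\Tr a(H_0)-v_0\cdot b(H_0)v_0-\sum_{i=1}^q\chi(P_i).
\]
Here $v_0$ and $H_0$ are the parts of $v$ and $H$ in $E_0$, $\kappa$ is
real, $a$ and $b$ are arbitrary real functions, and $\chi$ is an arbitrary
real function on the isometry classes of primes of degree at most $k$.
\end{theorem}

For $k\leq2$ there are no primes and $E_0=\R^n$. For $k=1$ we recover
\re{van}, up to the constant $-na(0)$, which vanishes if the same
function of $f$ and $|Df|^2$ is used in all dimensions. For $k=2$ the
general solution is given by \re{sep} and \re{quad}. It contains two free
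functions, so the seven parameter formula of \cite{Van06} cannot exhaust
it, and it has the same form in every dimension.

\section{Weakly nonlocal information measures: concavity}

We call an information measure {\em concave} if it satisfies one more
requirement.
\begin{enumerate}
\setcounter{enumi}{3}
\item {\em Concavity.} For every $n$, the entropy density $fs_n$ is a
concave function of $(f,Df,\dots,D^kf)$.
\end{enumerate}
In other words, mixing does not decrease the entropy at any point. This
implies continuity, so no separate regularity assumption is needed. In
this section $k\geq4$. This is no restriction, since a measure need not
depend on all of its arguments.

\subsection{Jets as moments}

Let $M_n$ be the finite dimensional affine space of linear functionals
$m$ on the polynomials of degree at most $k$ in $\xi\in\R^n$, with
$m(1)=1$. A jet defines the element
\[
m(p)=\frac{p(D)f}{f}
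\]
of $M_n$. Its moment generating function is the Taylor expansion of
$f(x+y)/f(x)$, so its cumulants are the tensors $C_j$. In particular $v$
is its mean and $H$ its covariance. No positivity is imposed on $m$, and
the correspondence between $P$ and $m$ is bijective. Products, marginals
and images under affine maps are defined as for probability measures,
and $P\oplus P'$ corresponds to $m\otimes m'$.

Call a sequence of functions $\Phi_n:M_n\to\R$ {\em admissible} if it is
convex, isotropic and additive. The measure \re{sep} is concave if and
only if $\kappa\geq0$ and $\Phi$ is admissible. For necessity, restrict
$fs$ to the hyperplane $f=1$ and to a ray from the origin. For
sufficiency, note that $f\ln f$ is convex and that $f\Phi$ is the
perspective of a convex function.

A {\em Gaussian jet} $\G(v,H)\in M_n$ is one with $C_j=0$ for $j\geq3$.
Here $H$ is any symmetric matrix. If $H\geq0$, it is given by the
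moments of a normal law, and $\G(w,0)$ is the point mass $\delta_w$.
Products and affine images of Gaussian jets are Gaussian. Let $\He_j$ be
the Hermite polynomials, defined by
$e^{xt-t^2/2}=\sum_j\He_j(x)t^j/j!$. If $p^{[j]}$ denotes the homogeneous
part of $p$ of degree $j$, then for a unit vector $e$
\begin{equation}
\G(txe,-t^2ee^T)(p)=\sum_j t^j\He_j(x)\,p^{[j]}(e).
\label{herm}
\end{equation}
For $j\geq1$ the polynomial $\He_j$ takes both signs. This has the
following consequence.

\medskip
\noindent (G) {\em Every bounded subset of $M_n$ lies in the convex hull
of finitely many Gaussian jets.}
\medskip

Indeed, if the convex hull of all Gaussian jets were not $M_n$, it would
lie in a closed half-space. Some polynomial $p$ of degree $d\geq1$ would
then satisfy $g(p)\geq0$ for every Gaussian $g$. Choosing $e$ and $x$
with $\He_d(x)p^{[d]}(e)<0$ and letting $t\to\infty$ in \re{herm} gives a
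contradiction. So every point is a finite mixture of Gaussian jets.
Apply this to the vertices of a simplex containing the given set.

\subsection{Examples}

Put
\[
A(m)=m(|\xi|^2)=\frac{\Delta f}{f},\qquad
V(m)=m(|\xi|^4)-A(m)^2=\frac{\Delta^2f}{f}-\left(\frac{\Delta f}{f}\right)^2.
\]
These are the mean and the variance of $|\xi|^2$, so they are isotropic
and additive. Since $A$ is affine and $V$ is concave, $cA-\gamma V$ is
admissible for $c\in\R$ and $\gamma\geq0$. On Gaussian jets
\begin{equation}
A=|v|^2+\Tr H,\qquad V=4\,v\cdot Hv+2\Tr H^2.
\label{AV}
\end{equation}

For a convex nondecreasing $\varphi:\R\to\R$ define
\begin{align*}
L_\varphi(m)&=\Tr\varphi(-H)=\Tr\varphi(-D^2\ln f),\\
U_\varphi(m)&=\inf\Big\{\sum_j\alpha_j\Tr\varphi(-H_j):\
 m=\sum_j\alpha_j\G(v_j,H_j)\Big\},
\end{align*}
where the infimum is over finite convex combinations in $M_n$. Thus
$U_\varphi$ depends on $k$. It is a Gaussian convex roof, in the spirit of
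the Gaussian entanglement of formation \cite{WolAta04}. Extremal
extensions from a subclass of states are also familiar in resource
theories \cite{GouTom20}.

Both functions are admissible, as we now check. Isotropy is clear. By
Jensen's inequality, $\Tr\varphi(X)$ is the maximum of
$\sum_i\varphi(e_i\cdot Xe_i)$ over orthonormal bases. It is therefore
convex and nondecreasing in $X$, and at least the sum of its values on
two complementary diagonal blocks. The covariance
$H=m(\xi\xi^T)-vv^T$ is concave in $m$ in the matrix order. Hence
$L_\varphi$ is convex, and it is additive by Theorem \ref{T1}.

It follows from this and (G) that $L_\varphi\leq U_\varphi<\infty$, with
equality on Gaussian jets. Mixing two decompositions shows that
$U_\varphi$ is convex. Multiplying two decompositions shows that
$U_\varphi(m\otimes m')\leq U_\varphi(m)+U_\varphi(m')$. Finally, a
decomposition of $m\otimes m'$ induces decompositions of its marginals
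$m$ and $m'$, and the inequality for diagonal blocks gives the reverse
inequality.

\subsection{The general concave measure}

Now let $\Phi$ be any admissible function. We analyze it in four steps.

\medskip
\noindent{\em Step 1: the values on Gaussian jets.}
These are given by \re{quad}, with $a$ and $b$ continuous. If $B\geq0$,
then $\G(v,H+B)$ is the average of $\G(v+W,H)$ over a centered normal
vector $W$ of covariance $B$. By Jensen's inequality
\[
\Tr a(H+B)+v\cdot b(H+B)v\leq\Tr a(H)+v\cdot b(H)v+\Tr\big(b(H)B\big).
\]
Letting $|v|\to\infty$ we obtain $b(H+B)\leq b(H)$ for real symmetric
matrices of every size. The same follows for Hermitian matrices, by
writing them as real symmetric matrices of twice the size. By Loewner's
theorem \cite{Loe34}, a function on the whole real line that is monotone
on Hermitian matrices of every size is affine. Thus
\[
b(\lambda)=c-4\gamma\lambda,\qquad\gamma\geq0.
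\]
Define
\[
\Psi=\Phi-cA+\gamma V,\qquad
\varphi(-\lambda)=a(\lambda)-c\lambda+2\gamma\lambda^2.
\]
Then $\varphi$ is continuous, $\Psi$ is additive and isotropic, and by
\re{AV}
\begin{equation}
\Psi(\G(v,H))=\Tr\varphi(-H).
\label{prof}
\end{equation}

\medskip
\noindent{\em Step 2: $\Psi$ is convex.}
We know that $\Psi+\gamma A^2$ is convex, since it differs from $\Phi$ by
an affine function. To remove $\gamma A^2$ we add one variable with a
large mean, which absorbs the changes of $A$.

For $\mu\in M_{n+1}$, in the variables $(\xi,\theta)\in\R^n\times\R$, and
for $\rho>0$, let $\mu^\rho$ be the image of $\mu$ under
$(\xi,\theta)\mapsto(\xi,\rho+\theta/\rho)$. The function
\[
F_\rho(\mu)=\Psi(\mu^\rho)+\gamma\big(A(\mu^\rho)-\rho^2\big)^2
\]
is convex in $\mu$. As $\rho\to\infty$ we have
$A(\mu^\rho)-\rho^2\to\mu(|\xi|^2+2\theta)$.

Let $g$ be Gaussian, with mean $(w,t)$ and with $H$ as the $\xi$-block of
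its covariance. The covariance of $g^\rho$ tends to $H\oplus0$, so by
\re{prof}
\begin{equation}
F_\rho(g)\to\Tr\varphi(-H)+\varphi(0)+\gamma\big(|w|^2+\Tr H+2t\big)^2.
\label{Fg}
\end{equation}
For any $m\in M_n$, additivity gives
\begin{equation}
F_\rho(m\otimes\delta_t)\to\Psi(m)+\varphi(0)+\gamma\big(A(m)+2t\big)^2.
\label{Fm}
\end{equation}

By (G) and \re{Fg}, for each $\mu$ the numbers $F_\rho(\mu)$ are bounded
above as $\rho\to\infty$. They are also bounded below, because
$F_\rho(\mu)\geq2F_\rho(\delta_0)-F_\rho(2\delta_0-\mu)$. Hence
$F=\limsup_{\rho\to\infty}F_\rho$ is a finite convex function, and it is
the supremum of its affine minorants. Each of these has the form
$\mu\mapsto\mu(p)$, with
\[
p=\sum_{j=0}^dp_j(\xi)\theta^j.
\]
We test the inequality $g(p)\leq F(g)$ on three families of Gaussian
jets, using \re{Fg}.
\begin{itemize}
\item For $g=\delta_w\otimes\G(tx,-t^2)$ we have
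$g(p)=\sum_jp_j(w)t^j\He_j(x)$ and $F(g)=O(t^2)$ as $t\to\infty$. If
$d\geq3$ and $p_d(w)\neq0$, choosing $x$ with $p_d(w)\He_d(x)>0$ gives a
contradiction. So $p_j=0$ for $j\geq3$.
\item For $g=\delta_w\otimes\G(0,\lambda)$ we have
$g(p)=p_0(w)+\lambda p_2(w)$, while $F(g)$ does not depend on
$\lambda\in\R$. So $p_2=0$.
\item Let $g$ have mean $(w,0)$, and let its covariance have zero diagonal
blocks and off-diagonal block $z\in\R^n$. Then
$g(p)=p_0(w)+z\cdot Dp_1(w)$, while $F(g)$ does not depend on $z$. So $p_1$
is constant.
\end{itemize}
Taking $t=-A(m)/2$ in \re{Fm}, we conclude that
\[
\Psi(m)+\varphi(0)=\sup_p\Big[m(p_0)-\frac{p_1}{2}A(m)\Big].
\]
This is a supremum of affine functions of $m$, so $\Psi$ is admissible.
For $t\geq0$ the jet $\G(0,\lambda+t)$ is an average of the jets
$\G(w,\lambda)$, so \re{prof} now shows that $\varphi$ is nondecreasing.

\medskip
\noindent{\em Step 3: $\Psi$ does not depend on $v$.}
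Let $\tau_w$ denote the image under $\xi\mapsto\xi+w$. It adds $w$ to $v$
and leaves the other cumulants unchanged. In a fixed dimension the
functions $\Psi\circ\tau_w$ are convex, and by \re{prof} they all agree on
Gaussian jets. By (G) they are bounded above on bounded sets, uniformly
in $w$. Reflection about $\delta_0$, as in Step 2, gives a uniform lower
bound. Hence they are Lipschitz on bounded sets, uniformly in $w$.

Fix $m\in M_n$ and $w\in\R^n$, and put $\rho'=(\rho^2+|w|^2)^{1/2}$. Choose
rotations $O_\rho$ of $\R^{n+1}$ that take $(0,\rho')$ to $(w,\rho)$ and
tend to $I$ as $\rho\to\infty$. Then
\begin{align*}
\Psi(m)+\varphi(0)&=\Psi\big(O_\rho(m\otimes\delta_{\rho'})\big)
 =\Psi\big(\tau_{(w,\rho)}O_\rho(m\otimes\delta_0)\big)\\
&=\Psi\big(\tau_{(w,\rho)}(m\otimes\delta_0)\big)+o(1)
 =\Psi(\tau_wm)+\varphi(0)+o(1).
\end{align*}
Therefore $\Psi(\tau_wm)=\Psi(m)$.

\medskip
\noindent{\em Step 4: the lower bound.}
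We prove that for every $m\in M_n$
\begin{equation}
\Psi(m)\geq\sum_{i=1}^n\varphi(-H_{ii}).
\label{diag}
\end{equation}
Rotating many independent copies is a known way to prove Gaussian
extremality for superadditive quantities \cite{Car91,WolAta06}. We have no
superadditivity at our disposal. Instead we add one auxiliary system,
chosen so that the average over rotations is exactly Gaussian.

By Step 3 we may assume $v=0$. Extend $m$ in any way to a linear
functional on all polynomials, and extend Gaussian jets by keeping all
higher cumulants zero. Polynomial functions of the variables then have
formal cumulants, which add for independent sums. Fix $\varepsilon>0$ and
a large integer $N$, and put
\[
\Lambda=\operatorname{diag}(H_{ii}+\varepsilon),\qquad
\Gamma=\G(0,\Lambda),\qquad\rho=\sqrt{\varepsilon N}.
\]
On $\R^{n(N+1)}$, with coordinates $\xi^1,\dots,\xi^N,z\in\R^n$, define
two $\R^n$-valued polynomials by
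\[
Y_i=\frac{1}{2\rho}\sum_{l=1}^N(\xi^l_i)^2,\qquad
Z_i=Y_i+\frac{z_i^2-\rho^2}{2\rho}.
\]
Let $\omega_N\in M_n$ be the element whose cumulants of orders
$1,\dots,k$ are those of $Z$ under $\Gamma^{\otimes(N+1)}$ minus those of
$Y$ under $m^{\otimes N}$. Its mean has the components
\[
\frac{(N+1)\Lambda_{ii}-\varepsilon N-NH_{ii}}{2\rho}
 =\frac{\Lambda_{ii}}{2\rho},
\]
and its cumulants of order $j\geq2$ are $O(N\rho^{-j})$. So for fixed
$\varepsilon$ the sequence $\omega_N$ is bounded.

Take a finite set $\Theta\subset\R^n$ on which no nonzero polynomial of
degree at most $k$ vanishes identically. The point evaluations on
$\Theta$ span the dual of the space of these polynomials. Hence
$\omega_N$ is represented by a signed measure on $\Theta$, of total mass
one, whose weights are bounded in $N$. For large $N$ let $\nu_N$ be the
image of this signed measure under
\[
\theta\mapsto z,\qquad z_i=\sqrt{\rho^2+2\rho\theta_i}.
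\]
Since $|z_i-\rho|\leq2|\theta_i|$, the translates of $\nu_N$ by
$-(\rho,\dots,\rho)$ are bounded in $M_n$. By Step 3 and continuity,
$\Psi(\nu_N)=O(1)$.

Under $m^{\otimes N}\otimes\nu_N$ we have $Z=Y+\theta$, with independent
summands. By construction, the cumulants of $Z$ up to order $k$, and hence
its moments up to order $k$, are the same as under
$\Gamma^{\otimes(N+1)}$.

Let the group $O(N+1)^n$ act on $\R^{n(N+1)}$, the $i$th factor acting on
$(\xi_i^1,\dots,\xi_i^N,z_i)$. An invariant polynomial of degree at most
$k$ is a polynomial of degree at most $k/2$ in the squared lengths of
these $n$ vectors, and hence in $Z$. So $m^{\otimes N}\otimes\nu_N$ and
$\Gamma^{\otimes(N+1)}$ agree on such polynomials. The second functional
is invariant, because $\Lambda$ is diagonal. It is therefore the Haar
average of the first in $M_{n(N+1)}$. Convexity, isotropy and additivity
give
\[
(N+1)\Tr\varphi(-\Lambda)\leq N\Psi(m)+\Psi(\nu_N).
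\]
Dividing by $N$, and letting first $N\to\infty$ and then
$\varepsilon\to0$, we obtain \re{diag}.

Apply \re{diag} to $\G(0,H)$ in the plane, where $H$ has eigenvalues
$-\lambda,-\lambda'$ and equal diagonal entries. This yields
$\varphi(\lambda)+\varphi(\lambda')\geq2\varphi((\lambda+\lambda')/2)$, so
the continuous function $\varphi$ is convex. For general $m$, using
\re{diag} in an eigenbasis of $H$ gives $\Psi\geq L_\varphi$. The bound
$\Psi\leq U_\varphi$ follows from Step 2 and \re{prof}.

\medskip
Call an admissible $\Psi$ satisfying \re{prof} a {\em remainder for}
$\varphi$. In any representation \re{main} with such a $\Psi$, the
functions $a$ and $b$ determine $c$, $\gamma$ and $\varphi$ by the formulas
of Step 1. We have therefore proved our main result.

\begin{theorem}\label{T2}
Let $k\geq4$. The concave information measures of order at most $k$ are
exactly the functions \re{main}, where $\kappa\geq0$, $c\in\R$,
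$\gamma\geq0$, and $\Psi$ is a remainder for a convex nondecreasing
$\varphi:\R\to\R$. The measure determines $\kappa$, $c$, $\gamma$ and
$\varphi$. Every remainder for $\varphi$ depends only on
$D^2\ln f,\dots,D^k\ln f$ and satisfies
\[
\Tr\varphi(-D^2\ln f)\leq\Psi\leq U_\varphi.
\]
For every convex nondecreasing $\varphi$, both bounds are themselves
remainders.
\end{theorem}

\section{The threshold of uniqueness and the possible orders}

We now ask when a concave measure can depend on a given derivative. Let
$\Phi$ be admissible and depend only on the moments up to order $r\geq3$.
We regard it as a function on the space $M_n$ formed with $k=r$. For a
unit vector $e$, let $e^r$ be the functional $p\mapsto p^{[r]}(e)$. Suppose
that $g_t\in M_n$ satisfy, along a sequence $t\to\infty$,
\begin{equation}
t^{-r}g_t\to\eta\,e^r,\qquad t^{-r}\Phi(g_t)\to0.
\label{rec}
\end{equation}
For $\alpha>0$, apply convexity to $(1-\alpha t^{-r})m+\alpha t^{-r}g_t$ and
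pass to the limit. This gives $\Phi(m+\alpha\eta e^r)\leq\Phi(m)$ for all
$m$. If \re{rec} can be arranged with both signs of $\eta$, then $\Phi$ is
constant in the direction $e^r$. These directions span all changes of the
moments of order $r$. So if this holds for every $n$ and $e$, the order of
$\Phi$ is at most $r-1$. There are two cases in which it does.
\begin{itemize}
\item $r$ is odd. Take $g_t=\delta_{\pm te}$. Then $\eta=\pm1$, and
$\Phi(g_t)=O(t^2)$ by \re{quad}.
\item $\Phi$ is a remainder for $\varphi$, and
$\liminf_{\lambda\to\infty}\varphi(\lambda)/\lambda^{r/2}=0$. Take
$g_t=\G(txe,-t^2ee^T)$. Then $\eta=\He_r(x)$ by \re{herm}, and
$\Phi(g_t)=\varphi(t^2)+(n-1)\varphi(0)$.
\end{itemize}
The lower limit here is never negative, since $\varphi$ is nondecreasing.
If it vanishes for $r=4$, it vanishes for all $r\geq4$, and the two cases
reduce the order of every remainder to at most two. A remainder of order
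at most two equals $L_\varphi$, by \re{prof}.

Conversely, let $r\geq4$ be even and let the lower limit be positive. If
$\beta\geq0$ is a subgradient of $\varphi$ at zero, there are constants
$\delta,C>0$ such that
\[
\varphi(\lambda)\geq\beta\lambda+\delta\lambda_+^{r/2}-C
\qquad(\lambda\in\R).
\]
Put $c_r=-\min\He_r>0$. In one dimension
$\G(v,\lambda)(\xi^r)\geq-c_r(-\lambda)_+^{r/2}$. For $\lambda<0$ this
follows from \re{herm}, and for $\lambda\geq0$ the left side is an even
moment of a probability measure. Moreover, any decomposition
$m=\sum_j\alpha_j\G(v_j,\lambda_j)$ satisfies
$\sum_j\alpha_j\lambda_j\leq H$. Hence the function $U_\varphi$ formed with
$k=r$ obeys
\[
U_\varphi(m)\geq-\beta H-\frac{\delta}{c_r}\,m(\xi^r)-C\qquad(m\in M_1).
\]
The right side tends to $+\infty$ if $m(\xi^r)\to-\infty$ while the lower
moments are fixed. So this remainder has exact order $r$. It is also a
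remainder for every larger $k$.

Finally, consider a concave measure of order at most three. By the first
case above, its order is at most two. In the inequality
$\Phi\geq cA-\gamma V+L_\varphi$ we can then let $V\to-\infty$ with the other
terms fixed, so $\gamma=0$. Thus $\Psi=\Phi-cA$ has order at most two and
equals $L_\varphi$. The orders $0$, $1$ and $2$ are realized by the two
terms of \re{van} and by $-L_\varphi$ with nonconstant $\varphi$. This
proves the following theorem.

\begin{theorem}\label{T3}
Let $k\geq4$ and let $\varphi$ be convex and nondecreasing.
\begin{enumerate}
\item[(a)] The remainder for $\varphi$ is unique if and only if
$\liminf_{\lambda\to\infty}\varphi(\lambda)/\lambda^2=0$. In that case the
concave measures belonging to $\varphi$ are exactly
\begin{equation}
-s=\kappa\ln f+c\,\frac{\Delta f}{f}
 +\gamma\left[\left(\frac{\Delta f}{f}\right)^2-\frac{\Delta^2f}{f}\right]
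 +\Tr\varphi(-D^2\ln f),
\label{explicit}
\end{equation}
with $\kappa,\gamma\geq0$ and $c\in\R$.
\item[(b)] For even $r$ with $4\leq r\leq k$, a remainder for $\varphi$ of
exact order $r$ exists if and only if
$\liminf_{\lambda\to\infty}\varphi(\lambda)/\lambda^{r/2}>0$.
\end{enumerate}
Furthermore, the exact orders of concave information measures are
precisely $1$ and the even numbers $0,2,4,\dots$. The concave measures of
order at most three are exactly the functions \re{explicit} with
$\gamma=0$, $\kappa\geq0$, $c\in\R$ and any convex nondecreasing $\varphi$.
\end{theorem}

The last statement settles the concavity of second order entropy
densities, which was left open in \cite{Van06}. Part (a) also
characterizes \re{van} among concave measures of all finite orders. If
such a measure agrees with \re{van} on the one dimensional jets with
$\deg P\leq2$, then $a=0$ and $b=\kappa_1$. Hence $c=\kappa_1$, $\gamma=0$
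and $\varphi(\lambda)=\kappa_1\lambda$, and \re{explicit} reduces to
\re{van} on all jets in all dimensions.

\section{Equilibrium distributions}

Let $s$ be concave, and let $f$ be a positive probability density of
Schwartz class. The total entropy $S[f]=\int fs\,dx$ is well defined in
$[-\infty,\infty)$. Indeed, $\Psi$ has an affine minorant, so
$f\Psi\geq p(D)f$ for some polynomial $p$. The divergences in \re{main}
integrate to zero, and
\[
S[f]=-\kappa\int f\ln f\,dx-\gamma\int\frac{(\Delta f)^2}{f}\,dx
 -\int f\Psi\,dx.
\]
On the line the second integral is the second order Fisher information
of \cite{LioTos95,Bob24}. All jets of a normal density are Gaussian, so
the one dimensional normal density of variance $\sigma^2$ has entropy
\[
S_\sigma=\frac{\kappa}{2}\ln(2\pi e\sigma^2)-\frac{2\gamma}{\sigma^4}
 -\varphi(\sigma^{-2}).
\]
If $\sigma^4S_\sigma\to0$ as $\sigma\to0$, then $\gamma=0$ and
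$\varphi(\lambda)=o(\lambda^2)$. Theorem \ref{T3} thus has a thermodynamic
form, in which $\sigma^2$ is proportional to the temperature $T$ of a one
dimensional ideal gas. {\em If a concave measure of any finite order
assigns to the Maxwell distribution an entropy that is $o(T^{-2})$ as
$T\to0$, then it has order at most two and is given by \re{explicit} with
$\gamma=0$.} The $\gamma$ term shows that $o(T^{-2})$ cannot be replaced by
$O(T^{-2})$.

Now let $\gamma=0$, with no condition on $\varphi$ or on the order. Fix
the energy by $\int|x|^2f\,dx=n\sigma^2$, and let $\beta\geq0$ be a
subgradient of $\varphi$ at $\sigma^{-2}$. Theorem \ref{T2} gives
\[
f\Psi\geq f\Tr\varphi(-H)\geq n\varphi(\sigma^{-2})f
 +\beta\left(\frac{|Df|^2}{f}-\Delta f-\frac{nf}{\sigma^2}\right).
\]
The Cauchy-Schwarz inequality applied to $n=-\int x\cdot Df\,dx$ gives
$\int|Df|^2/f\,dx\geq n/\sigma^2$. Therefore
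$\int f\Psi\,dx\geq n\varphi(\sigma^{-2})$, with equality for the Maxwell
distribution. The same distribution is the unique maximizer of
$-\int f\ln f\,dx$ at this energy. Hence {\em for every concave measure
with $\gamma=0$, the Maxwell distribution maximizes $S$ among positive
Schwartz densities of given energy, and it is the only maximizer if
$\kappa>0$.} The power law solutions discussed in \cite{Van06} involve
entropy currents at a boundary and lie outside this class.

\section{Conclusions}

Additivity and isotropy determine the information measure up to
constants only in orders zero and one. In second order they leave two
free functions, and in higher orders a free value on every prime.
Concavity of the entropy density reduces this freedom to three constants,
one convex nondecreasing function, and a remainder between two attainable
bounds. The constants and the function do not depend on the dimension.
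The remainder is unique exactly when
$\liminf_{\lambda\to\infty}\varphi(\lambda)/\lambda^2=0$.

Above this threshold we have found the two extreme remainders and the
possible orders, but we have not listed all remainders between the
extremes. Our proofs use additivity and concavity pointwise, with one
bound on the order in all dimensions. They do not cover the case where
these properties are required only of the total entropy.

\end{document}
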